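# Exact Convergence Rates of Gaussian SVM and Related Algorithms with Fixed Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimizer of a regularized empirical convex loss in the reproducing kernel Hilbert space of the normalized Gaussian kernel, when the bandwidth σ shrinks and the regularization parameter does not. Vert and Vert bounded its excess L₂-regularized risk, obtaining the rate $n^{-2\beta/(4\beta+(2+\beta)d)+\epsilon}$ for Lipschitz losses under a smoothness condition of order β. We prove the rate $n^{-\beta/(\beta+d)}$ for all convex losses, without any growth condition, and show that it is sharp for each classification-calibrated one. For smooth losses, we determine the order of the excess risk for every distribution with a bounded density, and compute the leading constants. For the SVM, with one class or two, and a smooth distribution, the excess risk is equivalent to $V/(n\sigma^d)+W\sigma^3$, where V is explicit and W is given by a one-dimensional obstacle problem.

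**Keywords:** Gaussian kernel, Support vector machines, Convex losses, Lower bounds, Bandwidth choice.

## 1. Introduction

Let $(X_i,Y_i)_{i\le n}$ be independent observations of a pair $(X,Y)\in\mathbb R^d\times\{-1,1\}$. This paper is about the estimator

$$\hat f=\arg\min_{f\in\mathcal H_\sigma}\Big\{\frac1n\sum_{i=1}^n\phi(Y_if(X_i))+\lambda\|f\|_\sigma^2\Big\},\tag{1}$$

where $\phi:\mathbb R\to\mathbb R$ is convex, $\lambda>0$ is fixed, and $(\mathcal H_\sigma,\|\cdot\|_\sigma)$ is the reproducing kernel Hilbert space (RKHS) of the kernel

$$k_\sigma(x-x')=(2\pi\sigma^2)^{-d/2}\exp\big(-|x-x'|^2/(2\sigma^2)\big).$$

The hinge loss $\phi(t)=(1-t)_+$ gives the support vector machine (SVM). With only positive labels it gives the one-class SVM of Schölkopf et al. (2001), in the form studied by Vert and Vert (2006).

Most analyses of (1) let the regularization vanish. This is the case for the rates of Steinwart and Scovel (2007) and Eberts and Steinwart (2013), and for the uniform least-squares bounds of Dommel and Lakshmanan (2025) and Hou and Li (2026). Hable (2012) keeps the regularization but also fixes the kernel. Vert and Vert (2006) discovered that, with λ fixed and $\sigma\to0$, the estimator approaches the minimizer of the φ-risk penalized by the L₂ norm. Their main theorem bounds the corresponding excess risk, and their results on classification and on level sets follow from it.

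For Lipschitz losses, the stochastic part of their bound can now be replaced by $O(1/(n\sigma^d))$, thanks to Sridharan et al. (2008). Related bounds for general strongly convex objectives are due to Klochkov and Zhivotovskiy (2021) and Nguyen-Cung and Nguyen (2026). These results leave the approximation terms unchanged. For other losses, they also require a Lipschitz constant on an interval of length of order $\sigma^{-d/2}$, which limits the exponential loss to a logarithmic rate. We are not aware of published lower bounds in this regime.

Our contribution is to identify the actual size of the excess risk. We first prove an upper bound in which the growth of φ only affects a constant (Theorem 1). Under a local regularity condition on the loss, we match this bound from below for each individual distribution (Theorem 2). We then obtain asymptotic equivalents, constants included, for smooth losses (Theorem 4) and for the hinge loss (Theorem 5).

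Section 2 states the results, and Section 3 collects properties of the Gaussian kernel. The upper bound is proved in Section 4, except for the sample error, which is treated in Section 5. Section 6 contains the lower bounds. Sections 7 and 8 give the constants for smooth losses and for the SVM.

## 2. Notations and Main Results

We assume that X has a density $\rho\le M$, where $M\ge1$. Its support may be unbounded. Let $\rho_\pm(x)=\rho(x)P(Y=\pm1\mid X=x)$, let $P_n$ be the empirical measure, and put

$$N=n\sigma^d .$$

Norms and inner products without subscript are those of $L_2$. We use the following notation.

- The regularized risks are $R_{\phi,\sigma}(f)=\mathbb E\phi(Yf(X))+\lambda\|f\|_\sigma^2$ and $R_{\phi,0}(f)=\mathbb E\phi(Yf(X))+\lambda\|f\|^2$. Their minimizers are $f_\sigma$ and $f_0$. The objective in (1) is $\widehat R_{\phi,\sigma}$.
- The excess risk is $\mathcal E(f)=R_{\phi,0}(f)-R_{\phi,0}(f_0)$.
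- The moduli of continuity are $\omega_p(g,h)=\sup_{|y|\le h}\|g(\cdot+y)-g\|_{L_p}$.
- $L(r)$ is the Lipschitz constant of φ on $[-r,r]$. We call φ *calibrated* if it is differentiable at 0 and $\phi'(0)<0$.

The value $f_0(x)$ minimizes $G_x(t)=\rho_+(x)\phi(t)+\rho_-(x)\phi(-t)+\lambda t^2$. Strong convexity of $G_x$ gives

$$|f_0|\le \frac{L(1)\rho}{2\lambda},\qquad D(f):=\mathcal E(f)-\lambda\|f-f_0\|^2\ge0 .\tag{2}$$

For compactly supported ρ, the main theorem of Vert and Vert (Theorem 3 in the version of June 2005) bounds $\mathcal E(\hat f)$, with probability $1-e^{-x}$, by a constant times

$$L_\sigma^{\frac4{2+p}}\sigma^{-\frac{(2-p)(1+\delta)d}{2+p}}N^{-\frac2{2+p}}+L_\sigma^2\frac xN+\frac{\sigma^2}{\sigma_1^2}+\omega_1(f_0,\sigma_1).\tag{3}$$

Here $\sigma_1>\sigma$, $0<p<2$, $\delta>0$ and $L_\sigma=L\big(\sqrt{k_\sigma(0)\phi(0)/\lambda}\big)$. We replace (3) by the following bound.

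**Theorem 1 (Upper bound)** *Let φ be convex. There is a constant C, depending only on φ, λ, d and M, such that if $n\ge3$, $N\ge\log n$ and $1\le x\le N$, then with probability at least $1-e^{-x}$,*

$$\mathcal E(\hat f)\le 2A(\sigma)+C\Big(\frac1{n\sigma^d}+\frac xn\Big),\qquad\text{where } A(\sigma)=\mathcal E(k_\sigma*f_0).\tag{4}$$

*Moreover,*

$$A(\sigma)\le C\min\big\{\omega_1(f_0,\sigma),\ \omega_2(\rho_+,\sigma)^2+\omega_2(\rho_-,\sigma)^2\big\}.\tag{5}$$

The factor $L_\sigma$ and the term $\sigma^2/\sigma_1^2$ have disappeared, and both stochastic terms are smaller. For a nonconstant loss, the conditions on N and x only exclude cases where (3) does not tend to zero.

If $\omega_1(f_0,h)=O(h^\beta)$ with $0<\beta\le1$, the choice $\sigma=n^{-1/(\beta+d)}$ gives the last line of the following table.

| Bound | Losses | Rate | $d=\beta=1$ |
|---|---|---|---|
| (3) | Lipschitz | $n^{-2\beta/(4\beta+(2+\beta)d)+\epsilon}$ | $n^{-2/7+\epsilon}$ |
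| (3) with the sample error of Sridharan et al. | Lipschitz | $n^{-2\beta/(2\beta+(2+\beta)d)}$ | $n^{-2/5}$ |
| Theorem 1 | all convex | $n^{-\beta/(\beta+d)}$ | $n^{-1/2}$ |

For the converse we need a condition on φ near the values taken by $Yf_0(X)$.

**Condition (C).** There is $\Gamma<\infty$ such that, almost surely, φ is differentiable at $t_0=Yf_0(X)$, and $|s-\phi'(t_0)|\le\Gamma|t-t_0|$ whenever $|t-t_0|\le1$ and $s\in\partial\phi(t)$.

If φ′ is locally Lipschitz, every distribution with a bounded density satisfies (C). This covers the logistic, exponential, squared and squared hinge losses.

**Theorem 2 (Exact order)** *Let φ be convex and calibrated, and assume (C). There are $c,C,\sigma_0>0$, independent of n and σ, such that if $n\ge3$, $\sigma\le\sigma_0$ and $N\ge\log n$, then with probability at least $1-C\sigma^d$,*

$$c\Big(\frac1{n\sigma^d}+\|f_0-k_\sigma*f_0\|^2\Big)\le\lambda\|\hat f-f_0\|^2\le\mathcal E(\hat f)\le C\Big(\frac1{n\sigma^d}+\|f_0-k_\sigma*f_0\|^2\Big).$$

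We call a sequence of bandwidths *admissible* if $\sigma\to0$ and $N\ge\log n$. The next statement requires no smoothness of the loss.

**Corollary 3** *For every calibrated convex φ and every $\beta\in(0,1]$, there is a distribution with a bounded, compactly supported density such that $\omega_1(\rho,h)+\omega_1(f_0,h)=O(h^\beta)$ and, for every admissible sequence, $\mathcal E(\hat f)\ge c\,n^{-\beta/(\beta+d)}$ with probability tending to one.*

These lower bounds concern the estimator (1); they are not minimax statements. We now turn to the constants.

**Theorem 4 (Smooth losses)** *Let φ be convex and calibrated, with φ′ locally Lipschitz. Suppose that, almost surely, φ is $C^2$ near $Yf_0(X)$. Define*

$$v(x)=\rho(x)\,\mathbb E[\phi'(Yf_0(X))^2\mid X=x],\qquad h(x)=\rho(x)\,\mathbb E[\phi''(Yf_0(X))\mid X=x],$$

$$V=\frac1{2(2\pi)^d}\iint\frac{v(x)\,(2\lambda+h(x))}{\big(2\lambda e^{|\xi|^2/2}+h(x)\big)^2}\,d\xi\,dx .$$

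*Then, for every admissible sequence,*

$$\mathcal E(\hat f)=(1+o_P(1))\Big(\frac V{n\sigma^d}+\mathcal E(f_\sigma)\Big).$$

*If in addition $\Delta f_0\in L_2$, then*

$$\mathcal E(f_\sigma)\sim\frac{\lambda^2\sigma^4}2\int\frac{(\Delta f_0)^2}{2\lambda+h}.$$

This applies to the four losses listed above; for the squared hinge loss, note that $|f_0|<1$.

For the hinge loss, $f_0$ is the truncation to $[-1,1]$ of $q=(\rho_+-\rho_-)/(2\lambda)$. The bias then comes from a layer of width σ around $\Sigma=\{|q|=1\}$. To describe it, write $z_\pm=\max(\pm z,0)$ for $z\in\mathbb R$. Using one-dimensional kernels, define for $w\in L_2(\mathbb R)$

$$\Phi_w=k_1*z_--k_{1/\sqrt2}*w,\qquad J(w)=\begin{cases}\|w\|^2+2\int z_+\Phi_w&\text{if }\Phi_w\ge0,\\+\infty&\text{otherwise.}\end{cases}$$

Lemma 11 shows that J has a unique minimizer $w_*$. The number

$$c_*=\|\Phi_{w_*}-z_-\|^2+2\int z_+\Phi_{w_*}$$

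is a finite universal constant, for which we have no closed form. It is positive because $\Phi_{w_*}$ is smooth and $z_-$ is not.

**Theorem 5 (SVM)** *Let φ be the hinge loss. Suppose that q is $C^2$ with compact support, that Σ is nonempty, and that $\nabla q\ne0$ on Σ. Let $I=\int_\Sigma|\nabla q|^2$, the integral being taken for the surface measure (the counting measure if $d=1$). Then, for every admissible sequence,*

$$\mathcal E(\hat f)=(1+o_P(1))\Big(\frac{P(|q(X)|<1)}{4\lambda(4\pi)^{d/2}\,n\sigma^d}+c_*\lambda I\sigma^3\Big).$$

The best admissible bandwidth is therefore of order $n^{-1/(d+3)}$, and the best rate is exactly $n^{-3/(d+3)}$, even for $C^\infty$ densities. Smooth losses reach $n^{-4/(d+4)}$ when $\Delta f_0\in L_2$. The one-class SVM is the case $q=\rho/(2\lambda)$.

In the proofs, c and C are positive constants that may change from line to line and never depend on n, σ or the confidence parameter x.

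## 3. Some Properties of the Gaussian Kernel

### 3.1 Fourier Representation

Let $k^y=k_\sigma(\cdot-y)$, $Kg=k_\sigma*g$ and $S=\mathrm{Id}-K$. With $\mathcal F$ denoting the Fourier transform,

$$\|f\|_\sigma^2=(2\pi)^{-d}\int|\mathcal Ff(\xi)|^2e^{\sigma^2|\xi|^2/2}d\xi .$$

Hence K and S are positive contractions of both $L_2$ and $\mathcal H_\sigma$. For $f\in\mathcal H_\sigma$ and $g\in L_2$,

$$\|f\|\le\|f\|_\sigma,\quad\|f\|_\infty\le\sigma^{-d/2}\|f\|_\sigma,\quad\langle Kg,f\rangle_\sigma=\langle g,f\rangle,\quad\|Kg\|_\sigma\le\|k_{\sigma/\sqrt2}*g\|_\sigma=\|g\|.\tag{6}$$

### 3.2 A Uniform Bound on Kernel Expansions

The next lemma will remove the factor $L_\sigma$. Its proof uses the exponential weights of Combes and Thomas (1973). The weighted Gaussian kernel is not positive definite, but it fails to be so only at high frequencies, where it is very small.

**Lemma 6** *Let $f=\sum_{i=1}^nc_ik_1(\cdot-x_i)$. Let $\mathcal I$ be a set of indices such that $|f(x_i)|\ge1$ and $c_if(x_i)<0$ for $i\in\mathcal I$. Suppose that $\sum_{j\notin\mathcal I,\,x_j\in Q}|c_j|\le b$ for every cube Q of the unit grid. Then $\|f\|_\infty$ is bounded by a constant depending only on b and d.*

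**Proof** Sums over i run over $\mathcal I$, and constants depend only on d. Put

$$v_i=-c_i/f(x_i)>0,\qquad\Lambda=\max_Q\sum_{x_i\in Q}v_i .$$

The operator $Tg=\sum_iv_ig(x_i)k_1(\cdot-x_i)$ is positive on $\mathcal H_1$, and $(\mathrm{Id}+T)f=\sum_{j\notin\mathcal I}c_jk_1(\cdot-x_j)$. Thus

$$f=\sum_{j\notin\mathcal I}c_jg_{x_j},\qquad g_y=(\mathrm{Id}+T)^{-1}k_1(\cdot-y).\tag{7}$$

Fix y and a vector a with $0<|a|\le1$. Define

$$G(x)=e^{a\cdot(x-y)}g_y(x),\quad\nu=\delta_y-\sum_iv_iG(x_i)\delta_{x_i},\quad W_1=\sum_iv_iG(x_i)^2,\quad W_2=\|k_1*\nu\|_{\mathcal H_1}^2 .$$

Since $e^{a\cdot x}k_1(x)=e^{|a|^2/2}k_1(x-a)$, the equation defining $g_y$ becomes $G=e^{|a|^2/2}(k_1*\nu)(\cdot-a)$. It follows that $|G|\le2\sqrt{W_2}$ and

$$G(y)-W_1=\int G\,d\nu=\frac{e^{|a|^2/2}}{(2\pi)^d}\int\cos(a\cdot\xi)\,e^{-|\xi|^2/2}|\mathcal F\nu|^2d\xi .$$

We have $\cos(a\cdot\xi)\ge\frac12-\frac32\mathbf 1\{|\xi|>1/|a|\}$. For $|\xi|>1/|a|$, we also have $e^{-|\xi|^2/2}\le e^{-1/(4|a|^2)}e^{-|\xi|^2/4}$. Finally,

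$$(2\pi)^{-d}\int e^{-|\xi|^2/4}|\mathcal F\nu|^2=\iint k_{1/\sqrt2}(x-x')\,d\nu\,d\nu\le C(1+\Lambda W_1),$$

by the Schur test and the bound $\sum_iv_ik_{1/\sqrt2}(\cdot-x_i)\le C\Lambda$. Hence, for some $C_0\ge1$,

$$W_1+\tfrac12W_2\le2\sqrt{W_2}+C_0e^{-1/(4|a|^2)}(1+\Lambda W_1).$$

Take $|a|=a_0:=[4\log(2C_0(1+\Lambda))]^{-1/2}$. Then $W_1+W_2\le4\sqrt{W_2}+1$, so $W_1$ and $W_2$ are bounded by absolute constants. For a cube Q and a point $x\in Q$, choosing a in the direction of $x-y$ gives

$$|g_y(x)|+\Big(\sum_{x_i\in Q}v_ig_y(x_i)^2\Big)^{1/2}\le Ce^{-a_0|x-y|}.$$

We insert this in (7). Since $\sum_{j\notin\mathcal I}|c_j|e^{-a_0|x-x_j|}\le Cba_0^{-d}$ and $|f(x_i)|\ge1$ on $\mathcal I$, the triangle inequality yields

$$\|f\|_\infty+\sqrt\Lambda\le Cb\,\log^{d/2}\big(2C_0(1+\Lambda)\big).$$

This inequality bounds Λ in terms of b and d, and then bounds $\|f\|_\infty$. ■

### 3.3 Averages of Kernel Functions

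The following computation is classical for kernel density estimators (Hall, 1984).

**Lemma 7** *Let $N\ge1$, and let $(X_i,b_i)$ be i.i.d. with $|b_i|\le C$. Let $\mathsf O$ be an operator of norm at most C from $\mathcal H_\sigma$ to a Hilbert space H. Put $Z_i=\mathsf O(b_ik^{X_i}-\mathbb E[b_ik^{X_i}])$ and $\bar Z=\frac1n\sum_iZ_i$. For $g\in H$,*

$$\mathbb E\|\bar Z\|_H^2\le\frac CN,\qquad\mathbb E\langle\bar Z,g\rangle_H^2\le\frac{C\|g\|_H^2}n,\qquad\operatorname{Var}\|g+\bar Z\|_H^2\le C\sigma^d\Big(\|g\|_H^2+\frac1N\Big)^2 .$$

*If $H=\mathcal H_\sigma$, then also $\sup_y\mathbb E\bar Z(y)^4+\mathbb E\bar Z(X_1)^4\le C/N^2$.*

**Proof** We have $\|Z_1\|_H^2\le C\sigma^{-d}$ and $\mathbb E\langle Z_1,g\rangle_H^2\le C\,\mathbb E(\mathsf O^*g)(X)^2\le C\|g\|_H^2$. This gives the first two bounds. The random terms in the expansion of $\|g+\bar Z\|_H^2$ are

$$2\langle g,\bar Z\rangle_H,\qquad n^{-2}\sum_i\|Z_i\|_H^2,\qquad n^{-2}\sum_{i\ne j}\langle Z_i,Z_j\rangle_H .$$

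Their variances are at most $C\|g\|_H^2/n$, $C\sigma^{-2d}/n^3$ and $C\sigma^{-d}/n^2$, which gives the third bound.

If $H=\mathcal H_\sigma$, then $|Z_1(y)|$ and $\mathbb EZ_1(y)^2$ are at most $C\sigma^{-d}$, so $\mathbb E\bar Z(y)^4\le C(N^{-2}+N^{-3})$. At $y=X_1$, we remove the first summand, which is at most $C/N$, and condition on $X_1$. ■

## 4. Proof of Theorem 1

Write $\|g\|_n^2=\frac1n\sum_ig(X_i)^2$. Let Ω be the event that every cube of the grid of side σ contains at most $e^2MN$ observations. The optimality condition for (1) is

$$\hat f=-\frac1{2\lambda n}\sum_iY_is_ik^{X_i},\qquad s_i\in\partial\phi(Y_i\hat f(X_i)).\tag{8}$$

**Lemma 8** *If $n\ge3$ and $N\ge\log n$, then $P(\Omega^c)\le e^{-6N}$. On Ω we have $\|\hat f\|_\infty\le B$, where B depends only on $L(1)$, λ, d and M. On the same event, for all continuous $g\in L_2$ and all reals $t_i$,*

$$\|g\|_n^2\le C\int(1+\sigma^2|\xi|^2)^d|\mathcal Fg|^2,\qquad\Big\|\frac1n\sum_it_ik^{X_i}\Big\|_\sigma^2\le\frac Cn\sum_it_i^2 .\tag{9}$$

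**Proof** Let $m=e^2MN$ and $p_Q=P(X\in Q)\le M\sigma^d$. By the Chernoff bound,

$$P(\Omega^c)\le\sum_Q(enp_Q/m)^m\le e^{1-m}\sum_Qenp_Q/m\le ne^{-m}\le e^{-6N}.$$

By convexity, $|s_i|>L(1)$ implies $|\hat f(X_i)|\ge1$ and $s_iY_i\hat f(X_i)>0$. On Ω, Lemma 6 therefore applies to $\hat f(\sigma\,\cdot)$, with $\mathcal I=\{i:|s_i|>L(1)\}$ and $b=e^2ML(1)/(2\lambda)$.

The first bound in (9) follows by summing over the cubes the Sobolev inequality

$$\sigma^d\sup_Qg^2\le C\sum_{|\alpha|\le d}\sigma^{2|\alpha|}\|\partial^\alpha g\|_{L_2(Q)}^2 .$$

It implies $\|g\|_n\le C\|g\|_\sigma$, and the second bound is the dual of this inequality. ■

We enlarge B so that $\|f_0\|_\infty\le B$, using (2). Let $\bar\phi$ equal φ on $[-B-2,B+2]$, and extend it affinely with the inner one-sided slopes. It is convex and Lipschitz, it satisfies $\bar\phi\le\phi$, and it has the same $L(1)$. A minimizer for $\bar\phi$ that is bounded by B is thus a minimizer for φ, with the same risks. This applies to $f_0$, to $\hat f$ on Ω and, as checked after Lemma 10, to $f_\sigma$. The value of $A(\sigma)$ is also unchanged. **From now on we replace φ by $\bar\phi$**, and write L for its Lipschitz constant.

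Vert and Vert compare $\hat f$ with a convolution of $f_0$ at a larger bandwidth $\sigma_1$. Completing a square lets us use σ itself.

**Lemma 9** *Let $F(f)=D(f)+\lambda\|f-Kf_0\|_\sigma^2$ and $\mathcal E_\sigma(f)=R_{\phi,\sigma}(f)-R_{\phi,\sigma}(f_\sigma)$. Then $R_{\phi,\sigma}-F$ is constant on $\mathcal H_\sigma$, and*

$$\max\big\{F(f),\ \mathcal E(f),\ \lambda\|Sf\|_\sigma^2\big\}\le2A(\sigma)+2\mathcal E_\sigma(f).$$

**Proof** By the definition of D,

$$R_{\phi,\sigma}(f)=R_{\phi,0}(f_0)+\lambda\|f_0\|^2+D(f)-2\lambda\langle f_0,f\rangle+\lambda\|f\|_\sigma^2 .$$

The first claim follows from $\langle f_0,f\rangle=\langle Kf_0,f\rangle_\sigma$. Consequently

$$F(f)\le F(Kf_0)+\mathcal E_\sigma(f)=A(\sigma)-\lambda\|Sf_0\|^2+\mathcal E_\sigma(f).$$

Now write $f-f_0=(f-Kf_0)-Sf_0$ and $Sf=S(f-Kf_0)+KSf_0$. By (6), both $\mathcal E(f)$ and $\lambda\|Sf\|_\sigma^2$ are at most $2F(f)+2\lambda\|Sf_0\|^2$. ■

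**Lemma 10 (Sample error)** *For $1\le x\le N$, with probability at least $1-e^{-2x}$,*

$$\lambda\|\hat f-f_\sigma\|_\sigma^2\le\mathcal E_\sigma(\hat f)\le C(1/N+x/n).$$

This is proved in Section 5. Letting $n\to\infty$ with σ fixed, Lemmas 8 and 10 give $\|f_\sigma\|_\infty\le B$, as announced. Lemmas 8 to 10 also give (4), because $e^{-2x}+e^{-6N}\le e^{-x}$.

It remains to prove (5). By Jensen's inequality,

$$A(\sigma)\le\int k_\sigma(y)\,\mathcal E(f_0(\cdot-y))\,dy .$$

Translations preserve the L₂ norm, so $\mathcal E(f_0(\cdot-y))\le LM\omega_1(f_0,|y|)$.

For the other bound, fix points x and x′, and let $t=f_0(x)$, $t'=f_0(x')$ and $r=\sum_\pm|\rho_\pm(x)-\rho_\pm(x')|$. Since t′ minimizes $G_{x'}$,

$$\lambda(t'-t)^2\le G_x(t')-G_x(t)\le(G_x-G_{x'})(t')-(G_x-G_{x'})(t)\le Lr|t'-t| .$$

Thus $G_x(t')-G_x(t)\le L^2r^2/\lambda$. Taking $x'=x-y$ and integrating in x gives $\mathcal E(f_0(\cdot-y))\le C\sum_\pm\omega_2(\rho_\pm,|y|)^2$. Both parts of (5) now follow from $\omega_p(g,|y|)\le(1+|y|/\sigma)\,\omega_p(g,\sigma)$. ■

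## 5. Proof of Lemma 10 (sample error)

This lemma is a variant of the bound of Sridharan et al. (2008), in which the bounded density improves the deviation term from $x/N$ to $x/n$. Its first inequality is strong convexity. For $r>0$, let

$$Z=\sup_{\|f-f_\sigma\|_\sigma\le r}(P-P_n)\big[\phi(Yf(X))-\phi(Yf_\sigma(X))\big].$$

Symmetrization and contraction (Ledoux and Talagrand, 1991) give $\mathbb EZ\le CLr/\sqrt N$. The functions in the supremum have variance at most $v=L^2Mr^2$. After centering, they are bounded by $b=2L\sigma^{-d/2}r$. By the inequality of Bousquet (2002), with probability at least $1-e^{-t}$,

$$Z\le2\,\mathbb EZ+\sqrt{2vt/n}+2bt/n .$$

With $t=2x$ and $x\le N$, this gives $Z\le C_1r\sqrt{1/N+x/n}$. Choose $r=2C_1\lambda^{-1}\sqrt{1/N+x/n}$, so that $Z\le\lambda r^2/2$.

Suppose that $\mathcal E_\sigma(\hat f)>\lambda r^2$. Some f on the segment from $f_\sigma$ to $\hat f$ then has $\mathcal E_\sigma(f)=\lambda r^2$, and hence $\|f-f_\sigma\|_\sigma\le r$. By convexity, $\widehat R_{\phi,\sigma}(f)\le\widehat R_{\phi,\sigma}(f_\sigma)$. This gives $\lambda r^2\le Z$, a contradiction. ■

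## 6. Lower Bounds (proofs of Theorem 2 and Corollary 3)

We compare $\hat f$ with a linear statistic whose error can be computed. The comparison rests on a Bernstein-type inequality, as in the converse theorems of approximation theory (Ditzian and Ivanov, 1993).

**Proof of Theorem 2** Write $\psi_f=Y\phi'(Yf(X))$ and $\tau^2=\|Sf_0\|^2+1/N$. Since φ is now Lipschitz, the inequality in (C) holds for all t, with a larger Γ. The optimality condition for $f_0$ is

$$\rho(x)\,\mathbb E[\psi_{f_0}\mid X=x]=-2\lambda f_0(x)\quad\text{a.e.}\tag{10}$$

In particular $\mathbb E\psi_{f_0}^2>0$, since otherwise $f_0=0$ and $\phi'(0)=0$.

By (C) and (10), $\mathcal E(g)\le C\|g-f_0\|^2$ for all $g\in L_2$, so $A(\sigma)\le C\|Sf_0\|^2$. Take $x=\log\sigma^{-d}$. For small σ we have $1\le x\le\log n\le N$ and $x/n\le1/N$. By Lemmas 8 to 10, outside an event of probability $\sigma^d$, the event Ω holds and

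$$\mathcal E(\hat f)\le C\tau^2,\qquad\|S\hat f\|_\sigma\le C\tau .\tag{11}$$

This proves the upper bound.

*The empirical norm.* Let $0<\epsilon\le1$ and $\Pi g=k_{\epsilon\sigma}*g$. With $s=\sigma^2|\xi|^2/2$,

$$(1+2s)^{d/2}(1-e^{-\epsilon^2s})\le C\epsilon^2(1-e^{-s})e^{s/2}.$$

Hence (9) and (11) give

$$\|\hat f-\Pi\hat f\|+\|\hat f-\Pi\hat f\|_n\le C\epsilon^2\tau,\qquad\|\Pi(\hat f-f_0)\|_n\le C_\epsilon\|\hat f-f_0\| .$$

As $\mathrm{Id}-\Pi$ is a contraction of $L_2$, we get $\|f_0-\Pi f_0\|\le\|\hat f-f_0\|+C\epsilon^2\tau$. The function $f_0-\Pi f_0$ is bounded and not random. By Bernstein's concentration inequality, outside another event of probability $\sigma^d$,

$$\|f_0-\Pi f_0\|_n^2\le2M\|f_0-\Pi f_0\|^2+Cx/n .$$

Moreover $x/n\le\epsilon^4/N$ when σ is small enough in terms of ε. Adding the three pieces, we obtain

$$\|\hat f-f_0\|_n\le C_\epsilon\|\hat f-f_0\|+C\epsilon^2\tau,\tag{12}$$

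where C does not depend on ε.

*The linear statistic.* Let $\tilde f=-\frac1{2\lambda}P_n[\psi_{f_0}k^X]$. By (10), $\mathbb E\tilde f=Kf_0$. Therefore, for small σ,

$$\mathbb E\|\tilde f-f_0\|^2=\|Sf_0\|^2+\frac{\mathbb E\psi_{f_0}^2}{4\lambda^2(4\pi)^{d/2}N}-\frac{\|Kf_0\|^2}n\ge c\tau^2 .$$

By Lemma 7 and Chebyshev's inequality, $\|\tilde f-f_0\|\ge c\tau$ outside an event of probability $C\sigma^d$. On the other hand, (8), (9) and (C) give $\|\hat f-\tilde f\|\le C\|\hat f-f_0\|_n$. With (12), this yields

$$c\tau\le C_\epsilon\|\hat f-f_0\|+C\epsilon^2\tau .$$

We conclude by fixing ε small enough. ■

**Proof of Corollary 3** The right derivative of φ is monotone, hence differentiable almost everywhere, and it is negative near 0. Choose $t_0>0$ at which it is differentiable and negative, and put $r=-2\lambda t_0/\phi'(t_0)$.

If $\beta=1$, let $E_1=[0,1]$. Otherwise let $E_1$ be a union of successive intervals of lengths $\ell_j=j^{-1/(1-\beta)}$, each followed by a gap of the same length. Let E be the dilate of $E_1\times[0,1]^{d-1}$ of volume $1/r$. Take $\rho=r\mathbf 1_E$ and $Y=1$. Then $f_0=t_0\mathbf 1_E$, and (C) holds.

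Since $\sum_j\min(\ell_j,h)=O(h^\beta)$, we have $\omega_1(\mathbf 1_E,h)=O(h^\beta)$. For small σ, at least $c\sigma^{\beta-1}$ of the dilated intervals are longer than σ. Next to the right end of each of them, E contains a slab of volume $c\sigma$ on which $S\mathbf 1_E\ge c$. Thus $\|Sf_0\|^2\ge c\sigma^\beta$. Theorem 2 applies, and $1/N+\sigma^\beta\ge n^{-\beta/(\beta+d)}$. ■

## 7. The Case of Smooth Losses (proof of Theorem 4)

We linearize the estimator, in the manner of Cox and O'Sullivan (1990), and then freeze the coefficients of the linear equation. The resulting filter is the equivalent kernel of Silverman (1984), computed in the Gaussian case by Sollich and Williams (2005). Let $a=\phi''(Yf_0(X))$, which is bounded.

### 7.1 The Bias

Let $e_\sigma=f_\sigma-f_0$. By Lemma 9 and (5), $\|e_\sigma\|\to0$. The optimality condition for $f_\sigma$ is $2\lambda f_\sigma=-\mathbb E[\psi_{f_\sigma}k^X]$. Together with (10) and Taylor's formula, it gives

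$$2\lambda e_\sigma+K(h_\sigma e_\sigma)=-2\lambda Sf_0,\qquad\mathcal E(f_\sigma)=\int(\lambda+\tilde h_\sigma/2)\,e_\sigma^2 .\tag{13}$$

Here $0\le h_\sigma,\tilde h_\sigma\le C\rho$, and both functions tend to h in $L_1$ by bounded convergence. In particular $\|Sf_0\|\le C\|e_\sigma\|$, so

$$A(\sigma)\le C\,\mathcal E(f_\sigma).\tag{14}$$

Suppose that $2\lambda g+K(h_\sigma g)=r$ in $L_2$. Taking the inner product with $h_\sigma g$ and using $K\ge0$ gives $\|h_\sigma g\|\le C\|r\|$, and then $\|g\|\le C\|r\|$.

If $\Delta f_0\in L_2$, then $-2\sigma^{-2}Sf_0\to\Delta f_0$ in $L_2$. Apply the last estimate to $g=\sigma^{-2}e_\sigma-\lambda\Delta f_0/(2\lambda+h)$. The corresponding r tends to zero, so $g\to0$ in $L_2$. The equivalent of $\mathcal E(f_\sigma)$ follows from (13).

### 7.2 Linearization

Let $Tg=K(hg)=\mathbb E[a\,g(X)k^X]$, a positive operator of norm at most C on $\mathcal H_\sigma$. Put $u=\hat f-f_\sigma$ and

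$$u^*=-(2\lambda+T)^{-1}(P_n-P)[\psi_{f_\sigma}k^X]=\frac1n\sum_jZ_j ,$$

to which Lemma 7 applies. We claim that

$$\|u-u^*\|_\sigma=o_P(N^{-1/2}).\tag{15}$$

By strong convexity, it suffices to prove this bound for the gradient of $\widehat R_{\phi,\sigma}$ at $f_\sigma+u^*$. With $T_ig=a_ig(X_i)k^{X_i}-Tg$, this gradient equals

$$\frac1{n^2}\sum_{i,j}T_iZ_j+\frac1n\sum_i\theta_iu^*(X_i)k^{X_i},\tag{16}$$

where

$$\theta_i=\int_0^1\phi''\big(Y_i(f_\sigma+tu^*)(X_i)\big)\,dt-a_i ,$$

and we set $\phi''=0$ where it does not exist.

The $\theta_i$ are bounded, and $\theta_1\to0$ in probability. By the Cauchy–Schwarz inequality and Lemma 7, $\mathbb E[\theta_1^2u^*(X_1)^2]=o(1/N)$. By (9), the second term of (16) is $o_P(N^{-1/2})$.

In the first term, the summands with $i\ne j$ are centered in each of their two observations. They are therefore orthogonal for distinct pairs $\{i,j\}$, and $\mathbb E\|T_1Z_2\|_\sigma^2\le C\sigma^{-2d}$. The summands with $i=j$ are i.i.d. and have norm at most $C\sigma^{-3d/2}$. Their mean $\mathbb E[a_1Z_1(X_1)k^{X_1}]$ has norm at most $C\sigma^{-d}$, because $|Z_1(X_1)|\le C\sigma^{-d}$ and $\mathbb E|g(X)|\le C\|g\|_\sigma$. The first term thus has second moment at most $C(N^{-2}+N^{-3})$, which proves (15).

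### 7.3 The Variance Term

The optimality of $f_\sigma$ and (6) give

$$\mathcal E(\hat f)-\mathcal E(f_\sigma)=\mathcal Q(u)-2\lambda\langle Sf_\sigma,u\rangle_\sigma ,$$

where

$$\mathcal Q(g)=P\big[\phi(Y(f_\sigma+g)(X))-\phi(Yf_\sigma(X))-\psi_{f_\sigma}g(X)\big]+\lambda\|g\|^2 .$$

By Lemmas 7 and 9, (14) and (15), the inner product is $o_P\big(\sqrt{\mathcal E(f_\sigma)/N}\big)$. Since φ′ is Lipschitz,

$$|\mathcal Q(u)-\mathcal Q(u^*)|\le C\|u-u^*\|(\|u\|+\|u^*\|)=o_P(1/N).$$

Let $\|g\|_h^2=\int(\lambda+h/2)g^2$. The argument used for $\theta_1$, applied to an independent observation, gives $\mathcal Q(u^*)=\|u^*\|_h^2+o_P(1/N)$. Lemma 7 gives $\|u^*\|_h^2=\mathbb E\|u^*\|_h^2+o_P(1/N)$. With $g_y=(2\lambda+T)^{-1}k^y$, we have

$$N\,\mathbb E\|u^*\|_h^2=\mathbb E\big[\psi_{f_\sigma}^2\,\sigma^d\|g_X\|_h^2\big]+O(\sigma^d),\qquad\sigma^d\|g_y\|_h^2\le C .$$

Fix a Lebesgue point y of h. Define $\kappa$ by $\mathcal F\kappa(\xi)=(2\lambda e^{|\xi|^2/2}+h(y))^{-1}$, and let $g_y^0=\sigma^{-d}\kappa((\cdot-y)/\sigma)$. Then

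$$(2\lambda+T)(g_y^0-g_y)=K\big((h-h(y))g_y^0\big),$$

and consequently

$$\sigma^d\|g_y-g_y^0\|^2\le C\int\big(h(y+\sigma t)-h(y)\big)^2\kappa(t)^2dt\to0 .$$

Thus $\sigma^d\|g_y\|_h^2\to(\lambda+h(y)/2)\|\kappa\|^2$. Since $\psi_{f_\sigma}\to\psi_{f_0}$ in probability, bounded convergence and Parseval's identity give $N\,\mathbb E\|u^*\|_h^2\to V$. Finally $V>0$, because $\int v=\mathbb E\psi_{f_0}^2>0$. ■

## 8. The Case of the SVM (proof of Theorem 5)

We transport one-dimensional profiles along Σ, as is done for phase transitions (Modica, 1987). A nearly optimal profile gives an upper bound on the objective, and a nearly optimal dual profile gives a matching lower bound. Let $p(z)=(1+z^2)^{-2}$.

### 8.1 The One-Dimensional Problem

Let $\mathcal C$ be the convex set of functions $\chi\in C_c^\infty(\mathbb R)$ such that $\chi\le tz_+$ for some $t<1$. For $\chi\in\mathcal C$, put

$$w_\chi=k_{1/\sqrt2}*\chi,\qquad J^\circ(\chi)=2\int\chi\Phi_0-\|w_\chi\|^2 .$$

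Call w *regular* if $|w|+|w'|\le Cp$ and $\Phi_w\ge cp$ for some $c,C>0$.

**Lemma 11** *The functional J has a unique minimizer $w_*$. Its minimum $J_*$ satisfies*

$$J_*=\sup_{\chi\in\mathcal C}J^\circ(\chi)=\inf_{w\text{ regular}}J(w),\qquad\|w_*-w_\chi\|^2\le J_*-J^\circ(\chi).$$

**Proof** For every w,

$$J(w)=\sup_{\chi\in\mathcal C}\Big\{\|w\|^2+2\int\chi\Phi_w\Big\}=\sup_{\chi\in\mathcal C}\big\{J^\circ(\chi)+\|w-w_\chi\|^2\big\}.\tag{17}$$

Hence $m:=\sup J^\circ\le\inf J\le J(0)<\infty$. Take a maximizing sequence $\chi_j$. For $\chi\in\mathcal C$ and $0<t<1$,

$$m\ge J^\circ((1-t)\chi_j+t\chi)=(1-t)J^\circ(\chi_j)+tJ^\circ(\chi)+t(1-t)\|w_{\chi_j}-w_\chi\|^2 .$$

With $t=1/2$ and $\chi=\chi_i$, this shows that $w_{\chi_j}$ converges to some $w_*$. Letting $j\to\infty$ and then $t\to0$ gives $J^\circ(\chi)+\|w_*-w_\chi\|^2\le m$. By (17), $J(w_*)=m$ and the minimizer is unique.

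To approximate $w_*$, take a Schwartz function θ with compactly supported Fourier transform and $0\le\theta\le\theta(0)=1$. For small $\delta,\epsilon>0$, let $\theta_\epsilon=\theta(\epsilon\,\cdot)$, and define $w_1$ by

$$k_{1/\sqrt2}*w_1=\theta_\epsilon\cdot(k_\delta*k_{1/\sqrt2}*w_*).$$

The Fourier transform of the right side is smooth, and each of its derivatives is $O(e^{-(1+\delta^2)\xi^2/4})$. So $w_1$ is a Schwartz function. By continuity of translations in the Fourier variable, $w_1\to k_\delta*w_*$ in $L_2$ as $\epsilon\to0$. Now put

$$w=w_1-k_{1/\sqrt2}*(k_\delta*z_--z_-)-\delta p .$$

Then

$$\Phi_w=(1-\theta_\epsilon)\,(k_\delta*\Phi_0)+\theta_\epsilon\,(k_\delta*\Phi_{w_*})+\delta\,k_{1/\sqrt2}*p\ge c\delta p ,$$

so w is regular. Let $\epsilon\to0$ and then $\delta\to0$. We get $w\to w_*$ in $L_2$ and, by dominated convergence, $\int z_+\Phi_w\to\int z_+\Phi_{w_*}$. ■

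### 8.2 The Layer Around Σ

For the hinge loss,

$$D(f)=\int\big[2\lambda(q-f_0)(f_0-f)+\rho_+(f-1)_++\rho_-(-f-1)_+\big].$$

We write $D_E$ for this integral restricted to a set E. Let $s=\operatorname{sign}q$. Since $\rho_s\ge2\lambda|q|$, the integrand is at least

$$2\lambda\big[(|q|-1)_+(1-sf)_++\min(|q|,1)(sf-1)_+\big].\tag{18}$$

Let ζ be the signed distance to Σ, positive where $|q|>1$. Put $z=\zeta(x)/\sigma$ and $\mu=q|\nabla q|$. The function ζ is 1-Lipschitz, and it is $C^2$ near the compact $C^2$ hypersurface Σ. We fix a thin tube $\mathcal T=\{|\zeta|<r\}$ on which $|q|\ge1/2$, $|\mu|\ge c$ and

$$|q|-1=|\mu|\zeta+O(\zeta^2),\qquad|\zeta(x+y)-\zeta(x)-\nabla\zeta(x)\cdot y|\le C|y|^2\quad\text{for all }y.$$

By the coarea formula, for every integrable θ,

$$\int_{\mathcal T}\mu^2\theta(z)\,dx=\sigma I\Big(\int\theta+o(1)\Big).\tag{19}$$

For a profile with $|\theta|+|\theta'|\le Cp$, define $\theta^\sigma(x)=\sigma\mu(x)\theta(z)$. We use the expansion of ζ, the Lipschitz continuity of μ and the inequality $p(z+t)\le C(1+|t|)^4p(z)$. They give, for fixed $t>0$,

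$$k_{t\sigma}*\theta^\sigma=(k_t*\theta)^\sigma+O(\sigma^2)p(z)\quad\text{uniformly on }\mathcal T.\tag{20}$$

Outside $\mathcal T$, both $\theta^\sigma$ and $k_{t\sigma}*\theta^\sigma$ are $O(\sigma^5)$ in $L_1$ and in $L_\infty$. We also have, uniformly on $\mathbb R^d$,

$$Sf_0=(\Phi_0-z_-)^\sigma+\mathbf 1_{z<0}\,Sq+o(\sigma)e^{-z^2/8},\qquad\|Sq\|+\|Sq\|_\infty=O(\sigma^2).\tag{21}$$

For bounded z, this follows from

$$1-s(x)f_0(x+\sigma y)=\sigma|\mu(x)|\,(z+\nabla\zeta(x)\cdot y)_-+O(\sigma^2(1+|y|^2)).$$

For large $|z|$, note that on the ball of radius $|\zeta(x)|$ around x, the Lipschitz function $f_0$ is constant if $z>0$ and equals q if $z<0$. Hence $Sf_0-\mathbf 1_{z<0}Sq=O(\sigma e^{-z^2/4})$, and the same bound holds for $(\Phi_0-z_-)^\sigma$. In particular, (19) and (21) give $A(\sigma)=O(\sigma^3)$.

**Lemma 12** *Let w be regular and $\chi\in\mathcal C$. The functions $f^w=Kf_0+k_{\sigma/\sqrt2}*w^\sigma$ and $f^\chi=Kf_0+K\chi^\sigma$ converge uniformly to $f_0$. Up to terms $o(\sigma^3)$,*

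$$F(f^w)=\lambda I\sigma^3J(w),\qquad\|K\chi^\sigma\|_\sigma^2=I\sigma^3\|w_\chi\|^2,\qquad\|f^\chi-f_0\|^2=I\sigma^3\|\Phi_{w_\chi}-z_-\|^2 .$$

*Moreover, if E is a fixed neighborhood of Σ, then uniformly in $f\in\mathcal H_\sigma$,*

$$D_E(f)\ge2\lambda I\sigma^3\int\chi\Phi_0-2\lambda\langle\chi^\sigma,f-Kf_0\rangle-o(\sigma^3).\tag{22}$$

**Proof** The uniform convergence and the two norms follow from (6) and (19)–(21). So does $\|f^w-Kf_0\|_\sigma^2=I\sigma^3(\|w\|^2+o(1))$.

For fixed R, on the part of $\mathcal T$ where $z\ge-R$, the same formulas give

$$1-sf^w=\sigma|\mu|\big(\Phi_w(z)+o(1)p(z)\big).$$

This is nonnegative for small σ, because w is regular. On the rest of $\mathcal T$ we have $1-sf_0\ge cR\sigma$, while $|f^w-f_0|\le C\sigma$. Taking R large, we obtain $|f^w|\le1$ on $\mathcal T$. Therefore

$$D_{\mathcal T}(f^w)=2\lambda\int_{\mathcal T}(|q|-1)_+(1-sf^w)=2\lambda I\sigma^3\int z_+\Phi_w+o(\sigma^3).$$

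The quantity $D_{\mathcal T^c}(Kf_0)$ is exponentially small, and the integrand of D is Lipschitz in f. Hence $D_{\mathcal T^c}(f^w)=O(\sigma^5)$, which gives the value of $F(f^w)$.

For small σ, the function $\chi^\sigma$ is supported in $E\cap\mathcal T$ and satisfies $-1/2\le s\chi^\sigma\le(|q|-1)_+$. By (18), $D_E(f)\ge2\lambda\int\chi^\sigma(s-f)$. Finally, (19) and (21) give $\int\chi^\sigma(s-Kf_0)=I\sigma^3\int\chi\Phi_0+o(\sigma^3)$. ■

### 8.3 The Noise Outside the Margin

Put $\tau^2=\sigma^3+1/N$. For a small $\gamma>0$, let $U_\gamma=\{|q|<1-\gamma\}$ and

$$Z(f)=(P_n-P)\big[\mathbf 1_{X\notin U_\gamma}\big(\phi(Yf(X))-\phi(YKf_0(X))\big)\big].$$

**Lemma 13** *Let $\mathcal G=\{f\in\mathcal H_\sigma:F(f)\le C_1\tau^2\}$. Then $\mathbb E\sup_{\mathcal G}|Z|\le(C\sqrt\gamma+o(1))\tau^2$, where C does not depend on γ.*

**Proof** Write $u=f-Kf_0$, so that $\|u\|_\sigma\le C\tau$. By symmetrization and contraction, it suffices to bound

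$$\mathbb E\sup_{\mathcal G}\Big|\frac1n\sum_i\varepsilon_i\mathbf 1_{X_i\notin U_\gamma}u(X_i)\Big|,$$

where the $\varepsilon_i$ are independent random signs. The band $\{1-\gamma\le|q|\le1+\gamma\}$ has probability $O(\gamma)$. It contributes at most $C\tau\sqrt{\gamma/N}\le C\sqrt\gamma\,\tau^2$.

There remains the set $O=\{|q|>1+\gamma\}$. Let $\Pi u=k_{\gamma\sigma}*u$. The Fourier representation gives $\|u-\Pi u\|_{\sigma/2}\le C\gamma^2\|u\|_\sigma$, so $u-\Pi u$ contributes at most $C\gamma^2\tau^2$. The sum corresponding to Πu equals $\langle g,u\rangle$, where

$$g=\frac1n\sum_i\varepsilon_i\mathbf 1_O(X_i)\,k_{\gamma\sigma}(\cdot-X_i).$$

Outside the bounded set $O'=\{|q|>1+\gamma/2\}$, the L₂ norm of g is exponentially small. By (18) and (21), $\|u\|_{L_1(O')}\le C_\gamma\tau^2$. By Lemma 7 at bandwidth γσ, $\mathbb E\|g\|_{L_4(O')}\le C_\gamma\tau$. Hölder's inequality gives

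$$\int_{O'}|gu|\le\|g\|_{L_4(O')}\|u\|_{L_1(O')}^{1/2}\|u\|^{1/2}.$$

The expected supremum of this quantity is at most $C_\gamma\tau^{5/2}=o(\tau^2)$. ■

### 8.4 End of the Proof

For each small γ, Lemma 11 provides a regular w and a $\chi\in\mathcal C$ with $J(w)-J^\circ(\chi)\le\gamma$. We call a quantity *negligible* if its ratio to $\tau^2$ tends to zero in probability when we let first $n\to\infty$ and then $\gamma\to0$. Define

$$u^*=\frac1{2\lambda}(P_n-P)\big[Y\mathbf 1_{U_\gamma}(X)k^X\big],\qquad\widetilde F(f)=D_{U_\gamma^c}(f)+\lambda\|f-u^*-Kf_0\|_\sigma^2 .$$

Since $\phi(t)=1-t+(t-1)_+$, Lemma 9 shows that, up to a term independent of f,

$$\widehat R_{\phi,\sigma}(f)=\widetilde F(f)+P_n\big[\mathbf 1_{U_\gamma}(X)(Yf(X)-1)_+\big]+Z(f).\tag{23}$$

*Upper bound.* We compare $\hat f$ with $g=f^w+u^*$. Outside $U_{\gamma/2}$, the function $u^*$ is exponentially small in $L_1$. On $U_{\gamma/2}$ we have $|f^w|\le1-\gamma/4$ for large n, and so $(|g|-1)_+\le C_\gamma(u^*)^4$. By Lemma 7,

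$$D(g)\le D(f^w)+o_P(\tau^2),$$

and the middle term of (23) at g is $o_P(\tau^2)$. By Lemmas 7, 9 and 10, both g and $\hat f$ belong to $\mathcal G$ with probability tending to one, for some $C_1$ independent of γ. The middle term of (23) is nonnegative at $\hat f$. Hence

$$\widetilde F(\hat f)\le\lambda I\sigma^3J(w)+2\sup_{\mathcal G}|Z|+o_P(\tau^2).$$

*Lower bound.* We apply (22) with $E=U_\gamma^c$ and complete the square. Since $\langle\chi^\sigma,u^*\rangle$ is exponentially small,

$$\widetilde F(\hat f)\ge\lambda I\sigma^3J^\circ(\chi)+\lambda\|\hat f-u^*-f^\chi\|_\sigma^2-o(\sigma^3).$$

With Lemma 13, these two bounds show that

$$\widetilde F(\hat f)-\lambda I\sigma^3J_*\quad\text{and}\quad\|\hat f-u^*-f^\chi\|_\sigma^2\quad\text{are negligible.}\tag{24}$$

*The excess risk.* Fix $\gamma_0>0$. For every γ and large n, we have $|f^\chi|\le1-\gamma_0/2$ on $U_{\gamma_0}$. Consequently

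$$D_{U_{\gamma_0}}(\hat f)\le C_{\gamma_0}\Big(\|\hat f-u^*-f^\chi\|^2+\int\rho\,(u^*)^4\Big).$$

The right side is negligible and the left side does not depend on γ, so the left side is $o_P(\tau^2)$. As $\gamma_0$ is arbitrary, $D_{U_\gamma}(\hat f)$ is negligible. Now

$$\mathcal E(\hat f)=D_{U_\gamma}(\hat f)+\widetilde F(\hat f)-\lambda\|\hat f-u^*-Kf_0\|_\sigma^2+\lambda\|\hat f-f_0\|^2 .$$

By (24) and Lemma 12, this equals, up to negligible terms,

$$\lambda I\sigma^3\big(J_*-\|w_\chi\|^2\big)+\lambda\|f^\chi-f_0+u^*\|^2 .$$

By Lemmas 7 and 12,

$$\|f^\chi-f_0+u^*\|^2=I\sigma^3\|\Phi_{w_\chi}-z_-\|^2+\frac{P(X\in U_\gamma)}{4\lambda^2(4\pi)^{d/2}N}+o_P(\tau^2).$$

As $\gamma\to0$, we have $w_\chi\to w_*$ in $L_2$, so the coefficient of $\lambda I\sigma^3$ tends to $c_*$. Also $P(X\in U_\gamma)\to P(|q(X)|<1)$, which is positive because $\rho\ge2\lambda|q|$. Both limiting coefficients are positive, so an error $o_P(\tau^2)$ is a relative error $o_P(1)$. This proves Theorem 5. ■
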